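# Stationary action need not survive finite escape in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary action trajectories with prescribed initial position and terminal velocity are studied for the unit mass-spring system on an infinite dimensional Hilbert space, perturbed by a smooth bounded conservative force. A uniformly convex potential in this class is constructed for which given boundary data are met by no trajectory, even approximately, on any horizon from the finite escape time onward. On all sufficiently long horizons, the same is achieved by a force perturbation that is arbitrarily small in $C^m$. For each nonresonant horizon, the scalar bounds on the Hessian that guarantee solvability for dense data are determined exactly.

## 1 Introduction

On short horizons, the motion of a conservative system minimizes its action and can be recovered from an optimal control problem. On longer horizons the optimal value can escape to $-\infty$. McEneaney and Dower [8, 15] therefore replace minimization by stationarity, with infinite dimensional dynamics as a principal motivation. Basco, Dower, McEneaney and Yegorov [5] characterize and verify the resulting trajectories in a general Hilbert space. Their results presuppose that a stationary point exists. In their mass-spring example it does, except possibly at odd multiples of the quarter period.

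In finite dimensions, this conclusion persists under every bounded smooth perturbation of the force, by Brouwer's theorem. The question considered here is whether stationary trajectories also return after the escape time in the Hilbert space setting of [5]. Since compactness is lost, it is natural to ask only that they exist for a dense set of boundary data.

Even this fails. For unit mass and stiffness the escape time is $\pi/2$. Theorem 4.1 provides a single uniformly convex potential, satisfying the standing assumptions of [5], for which given boundary data lie outside the closure of the solvable data on *every* horizon $\tau\ge\pi/2$. If only sufficiently long horizons are to be excluded, the perturbing force can be arbitrarily small in $C^m$. Corollary 4.2 gives the exact threshold: at a nonresonant horizon, dense solvability can fail if and only if the Hessian is allowed to cross *both* ends of the spectral gap that contains the unperturbed stiffness.

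Unique solvability for Hessians that stay strictly inside a gap is classical [14]. Existence theorems for strongly indefinite functionals, such as [6, 16], require some compactness or weak continuity. The closest nonexistence results known to the author are Atkin's points that are joined by no geodesic [4], and Abbondandolo and Majer's convex energy surface without closed characteristics [2]. In both settings approximate solutions remain, see [10] and [2], whereas here they are excluded. Lipschitz maps without approximate fixed points are constructed in [7, 12], but with no variational structure.

One tool used below is a perturbed saddle function without approximate critical points (Lemma 4.3). It is proved in full, and no priority is claimed for it. The proof combines a smooth version of the contraction of the sphere in [7], obtained by a tube construction in the manner of [11], with Mazur's infinite cancellation argument [13]. It was suggested by the flexibility of critical points of infinite index found in [1]. The contribution here is to produce this obstruction from an autonomous potential that depends on position only, obeys optimal Hessian bounds, and serves an unbounded continuum of horizons, including the resonant ones.

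Section 2 fixes the setting. Section 3 treats dense solvability, and Section 4 contains the main results. Examples follow in Section 5. Two lemmas are proved in the Appendix.

## 2 Preliminaries and main assumptions

Let $\mathscr X$ be a real Hilbert space. A smooth map belongs to $C_b^\infty$ if it is bounded together with each of its Fréchet derivatives. Scalars in operator inequalities denote multiples of the identity. A potential is *admissible* if
$$V(x)=\tfrac12|x|^2+U(x),\qquad \nabla U\in C_b^\infty(\mathscr X;\mathscr X).$$
The inertia is the identity, and the terminal cost is $\psi\doteq-\langle v,\cdot\rangle$, as in [5, Section 5]. These data satisfy the assumptions of [5]. Only the horizon $\tau=T-t>0$ matters, so the cost is written
$$J_\tau(x,v,u)\doteq\int_0^\tau \tfrac12|u(s)|^2-V(\xi(s))\,ds-\langle v,\xi(\tau)\rangle,\qquad \xi(s)\doteq x+\int_0^s u(r)\,dr,$$
for $u\in\mathscr U\doteq L^2([0,\tau];\mathscr X)$. Its gradient is
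$$[\nabla_uJ_\tau(x,v,u)](s)=u(s)-v-\int_s^\tau\nabla V(\xi(r))\,dr.\tag{1}$$
A *trajectory* is a solution of $\ddot\xi=-\nabla V(\xi)$. By (1), $u$ is stationary exactly when $\xi$ is a trajectory with $\dot\xi(\tau)=v$. The data $(x,v)$ are *solvable* if such a $u$ exists, i.e. if the set $\widetilde W_\tau(x,v)\doteq\operatorname{stat}_uJ_\tau(x,v,u)$ of stationary values is nonempty. The distance to the solvable data is
$$\Delta_\tau(x,v)\doteq\inf\big\{|\xi(0)-x|+|\dot\xi(\tau)-v|\ :\ \xi\text{ is a trajectory}\big\}.$$
The problem is *densely solvable* if $\Delta_\tau\equiv0$.

The eigenvalues of $-d^2/ds^2$ with $\xi(0)=\dot\xi(\tau)=0$ are
$$\lambda_k(\tau)\doteq\big((k-\tfrac12)\pi/\tau\big)^2,\qquad k\ge1.$$
Set $\lambda_0\doteq-\infty$. The horizon is *nonresonant* if $\cos\tau\ne0$, or equivalently if $\lambda_k(\tau)<1<\lambda_{k+1}(\tau)$ for some $k\ge0$.

## 3 Dense solvability

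A bound on one side of the Hessian suffices for dense solvability. The argument combines saddle point reduction [3] with the following consequence of Ekeland's principle [9]: a $C^1$ function on a Hilbert space that is bounded below has points of arbitrarily small gradient.

**Theorem 3.1.** *Let $V$ be admissible and $\lambda_k(\tau)<1<\lambda_{k+1}(\tau)$. If $\nabla^2V\ge\lambda_k(\tau)$ everywhere, or if $\nabla^2V\le\lambda_{k+1}(\tau)$ everywhere, then $\Delta_\tau\equiv0$. In particular, $\Delta_\tau\equiv0$ for all $\tau<\pi/2$.*

The proof relies on the next lemma.

**Lemma 3.2.** *Given an admissible $V$ and $\tau>0$, there exists $C$ such that $\Delta_\tau(x,v)\le C\|\nabla_uJ_\tau(x,v,u)\|$ for all $x,v,u$.*

*Proof.* Let $g\doteq\nabla_uJ_\tau$ and $\eta\doteq u-g$. By (1), $\dot\xi=\eta+g$, $\dot\eta=-\nabla V(\xi)$ and $\eta(\tau)=v$. As $\nabla V$ is Lipschitz, Gronwall's inequality shows that the trajectory with initial position $x$ and initial velocity $\eta(0)$ has terminal velocity within $C\|g\|$ of $v$. ∎

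*Proof of Theorem 3.1.* Fix $x,v$, and write $J\doteq J_\tau(x,v,\cdot)$. Decompose $u=\sum_{j\ge1}u_j$ along the orthogonal basis $\cos(\sqrt{\lambda_j}\,s)$ of $L^2[0,\tau]$. The primitive $\mathcal Iu\doteq\int_0^{(\cdot)}u$ satisfies $\|\mathcal Iu\|^2=\sum_j\lambda_j^{-1}\|u_j\|^2$. Hence
$$J(u)=\tfrac12\sum_j(1-\lambda_j^{-1})\|u_j\|^2+R(u),\qquad \sup\|\nabla R\|<\infty,\tag{2}$$
and
$$D^2J(u)(h,h)=\|h\|^2-\int_0^\tau\langle\nabla^2V(\xi)\,\mathcal Ih,\mathcal Ih\rangle\,ds.$$
Let $\mathscr U_-$ and $\mathscr U_+$ comprise the modes $j\le k$ and $j>k$. The quadratic part of (2) is uniformly negative on $\mathscr U_-$ and uniformly positive on $\mathscr U_+$.

Suppose that $\nabla^2V\ge\lambda_k$. Then $J$ is concave along $\mathscr U_-$, so $J^\varepsilon\doteq J-\frac\varepsilon2\|u_-\|^2$ is strongly concave along $\mathscr U_-$ for $\varepsilon\in(0,1)$. Its maximizer over $u_-$ is a $C^1$ function of $u_+$, by the implicit function theorem. The maximum is at least $J(u_+)$, which is bounded below. Ekeland's principle thus provides $u^\varepsilon$ with $\|\nabla J^\varepsilon(u^\varepsilon)\|\le\varepsilon$. By (2), $u^\varepsilon$ is bounded independently of $\varepsilon$, so $\nabla J(u^\varepsilon)\to0$. Lemma 3.2 gives $\Delta_\tau(x,v)=0$.

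If $\nabla^2V\le\lambda_{k+1}$, then $J$ is convex along $\mathscr U_+$, and the same argument applies to $-J$ with the subspaces exchanged. ∎

**Remark 3.3.** By (2), $\inf_uJ_\tau$ is finite for $\tau<\pi/2$ and equals $-\infty$ for $\tau>\pi/2$. The finite escape time is therefore $\pi/2$ for every admissible potential. □

**Remark 3.4.** Every trajectory satisfies
$$\dot\xi(\tau)=\dot\xi(0)\cos\tau-\xi(0)\sin\tau-\int_0^\tau\cos(\tau-s)\,\nabla U(\xi(s))\,ds.$$
If $\nabla U$ maps bounded sets to relatively compact sets, Schauder's theorem shows that all data are solvable on every nonresonant horizon. This includes the finite dimensional case. □

## 4 Loss of stationary trajectories

Given $a<1<b$, define
$$\mathcal T(a,b)\doteq\{\tau>0\ :\ a\le\lambda_k(\tau)\le1\le\lambda_{k+1}(\tau)\le b\ \text{ for some }k\ge1\}.$$
This set contains all sufficiently long horizons.

**Theorem 4.1.** *Let $\mathscr X$ be infinite dimensional, $\bar x,\bar v\in\mathscr X$, and $\delta>0$.*

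*(i) Given $a<1<b$, there exist $c>0$ and an admissible $V$ with $a-\delta\le\nabla^2V\le b+\delta$ such that*
$$\Delta_\tau(\bar x,\bar v)\ge\frac{c}{\log(2+\tau)}\tag{3}$$
*for all $\tau\in\mathcal T(a,b)$.*

*(ii) Given $m\in\mathbb N$, there exist $c,\tau_0>0$ and an admissible $V$ with $\max_{0\le j\le m}\|D^j\nabla U\|_\infty\le\delta$ such that (3) holds for all $\tau\ge\tau_0$.*

Whenever (3) holds, $\widetilde W_\tau(x,v)$ is empty for $|x-\bar x|+|v-\bar v|<c/\log(2+\tau)$. For such data, Lemma 3.2 also gives $\inf_u\|\nabla_uJ_\tau(x,v,u)\|>0$.

**Corollary 4.2.** *Let $\mathscr X$ be infinite dimensional, $a<1<b$, and $\lambda_k(\tau)<1<\lambda_{k+1}(\tau)$. The following are equivalent:*

*(i) $\Delta_\tau\equiv0$ for every admissible $V$ with $a\le\nabla^2V\le b$;*

*(ii) $a\ge\lambda_k(\tau)$ or $b\le\lambda_{k+1}(\tau)$.*

*Proof.* Theorem 3.1 gives (ii) ⟹ (i). If (ii) fails, then $k\ge1$ and $\tau\in\mathcal T(\lambda_k(\tau),\lambda_{k+1}(\tau))$. Theorem 4.1(i), with $\delta$ small, shows that (i) fails. ∎

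### 4.1 Auxiliary lemmas

Let $\mathscr H$ be a separable infinite dimensional real Hilbert space. The next two lemmas are proved in the Appendix.

**Lemma 4.3.** *There exist $c_0>0$ and $\phi\in C_b^\infty(\mathscr H^2;\mathbb R)$ of bounded support such that*
$$|w_++\nabla_+\phi(w)|+|w_--\nabla_-\phi(w)|\ge c_0\qquad\text{for all }w=(w_+,w_-)\in\mathscr H^2.$$

Every horizon $\tau\ge\pi/2$ can be written as $\tau=k\pi+\theta$ with an integer $k\ge1$ and $|\theta|\le\pi/2$. Call $(k,\theta)$ a *label* of $\tau$. For any label,
$$\tfrac19\le\lambda_k(\tau)\le1\le\lambda_{k+1}(\tau)\le9,\qquad \lambda_{k+1}(\tau)-\lambda_k(\tau)\le4\pi/\tau\le 8/k.\tag{4}$$

**Lemma 4.4.** *There is an absolute constant $C$ with the following property. Let $\tau$ have label $(k,\theta)$, let $d>0$, and let $q$ be a continuous scalar function with $\lambda_k(\tau)+d/\tau\le q\le\lambda_{k+1}(\tau)-d/\tau$. Then every Hilbert space valued solution of $\ddot\xi+q\xi=f$ on $[0,\tau]$ satisfies*
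$$\|\xi\|_\infty\le\frac Cd\big(|\xi(0)|+|\dot\xi(\tau)|+\|f\|_{L^1}\big).$$

### 4.2 A potential for a window of horizons

Two groups of oscillators are tuned close to the two ends of a spectral gap. Each group has one scalar coordinate that serves as a reference signal. Dividing by this coordinate recovers the amplitude of the group from its position alone. A weak autonomous coupling can then impose $\phi$ on the amplitudes.

Let $\mathscr B\doteq(\mathbb R\oplus\mathscr H)^2$, with elements $x=(x_+,x_-)$ and $x_\pm=(y_\pm,z_\pm)$. Let $x^\circ\doteq((1,0),(1,0))$.

**Proposition 4.5.** *There exist $\varepsilon_0,C>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$ and every label $(k,\theta)$, with $\tau=k\pi+\theta$, some admissible potential $V_*=\frac12|\cdot|^2+U_*$ on $\mathscr B$ satisfies:*

*(a) $\lambda_k(\tau)-C\varepsilon\le\nabla^2V_*\le\lambda_{k+1}(\tau)+C\varepsilon$;*

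*(b) $\|D^j\nabla U_*\|_\infty\le C_{j,\varepsilon}/k$ for all $j\ge0$, with $C_{j,\varepsilon}$ independent of the label;*

*(c) $\Delta_{\tau'}(x^\circ,0)\ge\varepsilon^2$ whenever $\tau'$ has a label $(k',\theta')$ with $|k'-k|\le\varepsilon^2k$ and $|\theta'-\theta|\le\varepsilon^2$.*

*Proof.* The constants denoted by $C$ or implied by $O(\cdot)$ are independent of $\varepsilon$, of the labels, and of the trajectory considered.

*Construction.* Set
$$\omega_\pm\doteq\frac{k\pi\pm(\pi/2-\varepsilon)}{\tau}\in[\tfrac13,3].$$
Fix an even, smooth, compactly supported $\chi:\mathbb R^2\to[0,1]$ that vanishes near the coordinate axes and equals $1$ when both coordinates have modulus in $[\frac16,1]$. If $|\cos\omega r|<\frac16$, then $\omega r$ lies within $\pi/16$ of $\pi/2+\pi\mathbb Z$. For any $\omega>0$, this occurs on at most a quarter of $[0,\tau]$. Hence
$$\Theta\doteq\int_0^\tau\chi(\cos\omega_+r,\cos\omega_-r)\,dr\in[\tau/2,\tau].$$
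With $\phi$ from Lemma 4.3, define
$$G(\gamma,z)\doteq\chi(\gamma)\,\phi\Big(\frac{\sqrt{\omega_+}\,z_+}{\gamma_+},\frac{\sqrt{\omega_-}\,z_-}{\gamma_-}\Big),\qquad(\gamma,z)\in\mathbb R^2\times\mathscr H^2,$$
extended by zero where $\gamma_+\gamma_-=0$. Since $\phi$ has bounded support, each derivative of $G$ is bounded independently of the parameters.

Let $\rho\doteq\varepsilon^{-2}$. Choose a smooth $\nu$ with $0\le\nu'\le1$, with $\nu(r)=r$ for $r\le\rho$, and constant for $r\ge2\rho$. The function $\Lambda(x_\pm)\doteq\int_0^{|x_\pm|}\nu(r)\,dr$ satisfies $\nabla\Lambda\in C_b^\infty$ and $0\le\nabla^2\Lambda\le1$. Define
$$U_*(x)\doteq\sum_\pm(\omega_\pm^2-1)\,\Lambda(x_\pm)-\frac\varepsilon\Theta\,G(\varepsilon y,z).$$
The numbers $1$ and $\omega_\pm^2$ lie in $[\lambda_k(\tau),\lambda_{k+1}(\tau)]$. This gives (a), and (4) gives (b).

To prove (c), suppose that a trajectory $\xi=(\xi_+,\xi_-)$ satisfies
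$$|\xi(0)-x^\circ|+|\dot\xi(\tau')|<\varepsilon^2.\tag{5}$$
Since $\omega_\pm-1=O(1/k)$, the assumption on the labels gives
$$\tau'=\tau\,(1+O(\varepsilon^2)),\qquad \omega_\pm\tau'=k'\pi\pm(\pi/2-\varepsilon)+O(\varepsilon^2).\tag{6}$$

*Confinement.* Let $R\doteq\|\xi_\pm\|_\infty$ on $[0,\tau']$. The equation for $\xi_\pm$ has the form $\ddot\xi_\pm+q\xi_\pm=f$, where $\|f\|_{L^1}=O(\varepsilon)$ and
$$q=(1-\mu)+\mu\,\omega_\pm^2,\qquad \mu=\nu(|\xi_\pm|)/|\xi_\pm|\in[\mu_0,1],\qquad \mu_0\doteq\min(1,\rho/R).$$
Here $\mu=1$ at zeros of $\xi_\pm$. The interval $[\lambda_{k'}(\tau'),\lambda_{k'+1}(\tau')]$ contains $1$. For small $\varepsilon$, (4) and (6) show that it contains $\omega_\pm^2$ at distance at least $\varepsilon/(3\tau')$ from its ends.

Lemma 4.4 thus applies with $d=\mu_0\varepsilon/3$, even if $\tau'$ is resonant. It yields $\min(R,\rho)=\mu_0R\le C/\varepsilon$. For small $\varepsilon$ this forces $R<\rho$, so $q\equiv\omega_\pm^2$. Consequently, each component $h\in\{y_\pm,z_\pm\}$ of $\xi_\pm$, with forcing $f_h$ due to $G$, satisfies
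$$h(s)=h(\tau')\cos\omega_\pm(\tau'-s)+\int_s^{\tau'}\frac{\sin\omega_\pm(r-s)}{\omega_\pm}\,f_h(r)\,dr+O(\varepsilon^2).\tag{7}$$
The error term accounts for $\dot h(\tau')$.

*The reference signals.* Let $\gamma_\pm(s)\doteq(-1)^{k'}\cos\omega_\pm(\tau'-s)$. By (6),
$$\gamma_\pm(0)=\varepsilon+O(\varepsilon^2),\qquad \sin\omega_\pm s=\pm\gamma_\pm(s)+O(\varepsilon).\tag{8}$$
The forcing of $y_\pm$ has $L^1$ norm $O(\varepsilon^2)$. So (7) gives $y_\pm=A_\pm\gamma_\pm+O(\varepsilon^2)$ for some constants $A_\pm$. Evaluating at $s=0$ and using (5) gives $\varepsilon A_\pm=1+O(\varepsilon)$. Hence
$$\varepsilon y_\pm(s)=\gamma_\pm(s)+O(\varepsilon).\tag{9}$$

*The amplitudes.* Let $w_\pm\doteq(-1)^{k'}\sqrt{\omega_\pm}\,z_\pm(\tau')$. The forcing of $z_\pm$ has $L^1$ norm $O(\varepsilon)$, so
$$\sqrt{\omega_\pm}\,z_\pm(s)=\gamma_\pm(s)\,w_\pm+O(\varepsilon).\tag{10}$$
Evaluating at $s=0$ shows that $w=O(1)$. As $\nabla G$ is Lipschitz, (9) and (10) imply
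$$f_{z_\pm}(s)=\frac\varepsilon\Theta\Big[\sqrt{\omega_\pm}\,\frac{\chi(\gamma(s))}{\gamma_\pm(s)}\,\nabla_\pm\phi(w)+O(\varepsilon)\Big].$$
By (6) and evenness of $\chi$, $\int_0^{\tau'}\chi(\gamma(s))\,ds=\Theta\,(1+O(\varepsilon^2))$. Substituting in (7) at $s=0$, and using (8), gives
$$\sqrt{\omega_\pm}\,z_\pm(0)=\varepsilon\big(w_\pm\pm\nabla_\pm\phi(w)\big)+O(\varepsilon^2).$$
By (5), $w_\pm\pm\nabla_\pm\phi(w)=O(\varepsilon)$ for both signs. This contradicts Lemma 4.3 when $\varepsilon_0$ is small. ∎

### 4.3 A single potential for all horizons

The windows in (c) widen in proportion to $k$. A bounded number of them therefore covers each dyadic range of horizons, which makes the sum below converge with all its derivatives.

*Proof of Theorem 4.1.* (i) Fix $\varepsilon<\varepsilon_0$ with $C\varepsilon\le\delta$. Let $\mathcal A$ be the set of labels for which $a\le\lambda_k(\tau)$ and $\lambda_{k+1}(\tau)\le b$. For each $n\ge0$, divide $[2^n,2^{n+1})\times[-\pi/2,\pi/2]$ into $M\doteq\lceil\varepsilon^{-2}\rceil\lceil\pi\varepsilon^{-2}\rceil$ cells with sides at most $\varepsilon^22^n$ and $\varepsilon^2$. From each cell that meets $\mathcal A$, select one label in $\mathcal A$. Let $U_{n,i}$ be the corresponding perturbation from Proposition 4.5.

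Place these perturbations on mutually orthogonal copies $\mathscr B_{n,i}\subset\mathscr X$ of $\mathscr B$, all orthogonal to $\bar x$ and $\bar v$. Denote the orthogonal projections by $\Pi_{n,i}$ and the distinguished points by $x^\circ_{n,i}$. Fix $\kappa>0$, put $r_n\doteq\kappa/(n+1)$, and define
$$g\doteq\sum_{n,i}r_nx^\circ_{n,i},\qquad U(x)\doteq\langle g,x\rangle+\sum_{n,i}r_n^2\Big[U_{n,i}\big(x^\circ_{n,i}+\Pi_{n,i}x/r_n\big)-U_{n,i}(x^\circ_{n,i})\Big].$$
By orthogonality and (b),
$$|g|\le2\kappa\sqrt M,\qquad \|D^j(\nabla U-g)\|_\infty\le M\,C_{j,\varepsilon}\sum_n2^{-n}r_n^{1-j}<\infty\quad(j\ge0).\tag{11}$$
Thus $V=\frac12|\cdot|^2+U$ is admissible. Its Hessian is block diagonal, and is the identity on the orthogonal complement of the blocks. So (a) gives the asserted bounds.

Let $\tau\in\mathcal T(a,b)$. It has a label in $\mathcal A$, lying in some cell $(n,i)$, and $2^n\le\tau$. If $\xi$ is a trajectory of $V$, then $x^\circ_{n,i}+\Pi_{n,i}\xi/r_n$ is a trajectory of $\frac12|\cdot|^2+U_{n,i}$. By (c),
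$$|\xi(0)-\bar x|+|\dot\xi(\tau)-\bar v|\ge|\Pi_{n,i}\xi(0)|+|\Pi_{n,i}\dot\xi(\tau)|\ge\frac{\kappa\varepsilon^2}{n+1},$$
which proves (3).

(ii) Repeat the construction with $\mathcal A$ consisting of all labels with $k\ge2^{n_0}$. The sum in (11) is then over $n\ge n_0$. First choose $\kappa$ with $2\kappa\sqrt M\le\delta/2$. Then choose $n_0$ so that the second bound in (11) is at most $\delta/2$ for all $j\le m$. The assertion follows with $\tau_0\doteq2^{n_0}\pi$. ∎

**Remark 4.6.** The neighbourhood of unsolvable data provided by (3) shrinks as $\tau\to\infty$, and no fixed neighbourhood is claimed. The perturbing force is noncompact, as Remark 3.4 requires. Nothing is asserted about the local nonlinearities of wave equations or lattices. □

## 5 Two examples

Let $\mathscr X$ be infinite dimensional, and fix $\bar x,\bar v\in\mathscr X$.

*No trajectory from the escape time onward.* By (4), $\mathcal T(\frac19,9)=[\pi/2,\infty)$. Theorem 4.1 gives an admissible potential with $\frac1{10}\le\nabla^2V\le10$ such that
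$$\Delta_\tau(\bar x,\bar v)>0\quad\Longleftrightarrow\quad\tau\ge\pi/2,$$
in which the forward implication is Theorem 3.1.

Two natural computations give misleading evidence of solvability in this example. First, on nonresonant horizons, the restriction to any finite dimensional subspace containing $\bar x,\bar v$ has a stationary trajectory, by Remark 3.4. For $\tau>\pi/2$, Lemma 3.2 bounds its residual in the full problem from below, independently of the subspace.

Second, consider the characteristics based cost $\bar J(x,p)$ of [5]. It is the cost, for $v=\bar v$, of the trajectory with $\xi(0)=x$ and $\dot\xi(0)=-p$. Boundedness of $\nabla U$ gives
$$\bar J(\bar x,p)=\tfrac14\sin(2\tau)\,|p|^2+O(1+|p|).$$
If $\sin2\tau\ne0$, Ekeland's principle yields $\inf_p|\nabla_p\bar J(\bar x,p)|=0$. However, the first variation formula reads
$$d\bar J-\langle p,dx\rangle=\langle\dot\xi(\tau)-\bar v,\,d\xi(\tau)\rangle,$$
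and the derivative of the flow at time $\tau$ has a uniformly bounded inverse. Hence, for some $c_\tau>0$ and all $p$,
$$|\nabla_p\bar J(\bar x,p)|+|p-\nabla_x\bar J(\bar x,p)|\ge c_\tau\,\Delta_\tau(\bar x,\bar v).$$
On such horizons beyond the escape time, the first verification condition of [5, Theorem 4.17] can be met to any accuracy, while the two conditions together cannot.

*Nearly linear springs.* Let $0<\delta<1$, and consider admissible potentials with $\|\nabla^2V-1\|\le\delta$. Since $\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}=\pi/\tau$ for $k\ge1$, Theorem 3.1 gives dense solvability on every nonresonant horizon
$$\tau\le\frac{\pi}{\sqrt{1+\delta}-\sqrt{1-\delta}}.$$
Conversely, let $\tau_0>\pi/(\sqrt{1+\delta}-1)$, and apply Theorem 4.1(i) with $a=(1-\pi/\tau_0)^2$ and $b=(1+\pi/\tau_0)^2$. One potential in this class then satisfies (3) for all $\tau\ge\tau_0$. As $\delta\to0$, the two horizons are asymptotic to $\pi/\delta$ and $2\pi/\delta$.

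## Appendix

### A Proof of Lemma 4.3

Take $\mathscr H=L^2([-1,1];\mathbb C)$, regarded as a real Hilbert space. Let $R_t=e^{t\Gamma}$ be multiplication by $\lambda\mapsto e^{i\pi t\lambda}$, so that $\Gamma$ is bounded and skew. Let $e$ be the constant function $2^{-1/2}$. Then $\langle R_te,e\rangle=\sin(\pi t)/(\pi t)$. In particular, the vectors $R_je$, $j\in\mathbb Z$, are orthonormal.

**Lemma A.1.** *There is a smooth family of unit vectors $K_s(\alpha)\in\mathscr H$, for $s\in[0,1]$ and $\alpha\in\mathscr H\setminus\{0\}$, with $K_0(\alpha)=\alpha/|\alpha|$ and $K_1(\alpha)=e$. Each of its derivatives is bounded on $\{|\alpha|\ge\eta\}$ for every $\eta>0$.*

*Proof.* Let $N\doteq(\Gamma e)^\perp$, and define $\Psi(t,n)\doteq R_t(e+n)$ on $\mathbb R\times N$. The derivative $D\Psi(0,0)$ is invertible, $\Psi(t+t',n)=R_t\Psi(t',n)$, and $|R_te-e|$ is bounded away from zero outside each neighbourhood of $t=0$. So, for small $\rho\in(0,\frac14)$, $\Psi$ is a diffeomorphism from $\mathbb R\times\{|n|<4\rho\}$ onto an open tube, and its inverse has bounded derivatives of every positive order. The image of $\mathbb R\times\{|n|\le3\rho\}$ is closed, since $t$ stays bounded along any convergent sequence in it.

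Choose a smooth nondecreasing $\vartheta$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $\vartheta(0)=\frac12$ and $\vartheta'(0)>0$. Choose a smooth radial $\beta:N\to[0,1]$ that equals $1$ for $|n|\le\rho/3$ and $0$ for $|n|\ge\rho$. Define $g\in C_b^\infty(\mathscr H;\mathbb R\times N)$ by
$$g(\Psi(t,n))\doteq\big(1-2\vartheta(t)\beta(n),\ \beta(n/3)\,n\big)$$
on the tube, and by $g\doteq(1,0)$ elsewhere.

The first component is $1$ for $|n|\ge\rho$, and the second is $n$ for $|n|\le\rho$. For $|n|\le\rho/3$, the first is $1-2\vartheta(t)$. Thus $g(e)=0$, $Dg(e)$ is invertible, and $|g|$ is bounded away from zero outside each neighbourhood of $e$.

The map $\hat g(w)\doteq Dg(e)^{-1}g(e+w)$ equals $w+O(|w|^2)$ near $0$, and is a nonzero constant for $|w|\ge3$. Let $\hat\alpha\doteq\alpha/|\alpha|$ and take $r_0>0$ small. Join $\hat\alpha$ linearly to $\hat g(r_0\hat\alpha)/r_0$. Then follow $\hat g(r\hat\alpha)/r$ for $r_0\le r\le3$. Finally, join the resulting constant to $e$ in $\mathscr H\setminus\{0\}$. These homotopies stay uniformly away from zero, so smooth concatenation and normalization give $K$. ∎

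Write $w=(y,z)\in\mathscr H^2$ and $Q(w)\doteq|y|^2-|z|^2$. A *regular homotopy* is a family $F_s=Q+h_s$, with $h\in C_b^\infty([0,1]\times\mathscr H^2)$ of bounded support, such that
$$\inf_{s,w}\big(|F_s(w)|+|\nabla F_s(w)|\big)>0.\tag{12}$$
Its members are called *regular*. Write $F_0\sim F_1$ for the resulting equivalence relation.

Let $F$ be regular. Let $X_s$ be a time dependent vector field with $DF\,X_s=\mu_sF$, where $X$ and $\mu$ are in $C_b^\infty$ and have bounded support. Its flow $\Phi_s$ satisfies $F\circ\Phi_s=m_sF$, where $m_s\doteq\exp\int_0^s\mu_r\circ\Phi_r\,dr$. Call $\Phi_1$ an *$F$-move*. Compositions of $F$-moves are $F$-moves.

The linear operators $T_sh\doteq(m_sh)\circ\Phi_s^{-1}$ fix $F$ and transport supports by $\Phi_s$. They preserve (12), because $m_s^{\pm1}$ and $\Phi_s^{\pm1}-\mathrm{id}$ are in $C_b^\infty$, jointly in $(s,w)$. Hence $T_1$ maps regular homotopies to regular homotopies, and
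$$F+h\sim F+T_1h\qquad\text{whenever }F+h\text{ is regular}.\tag{13}$$

Fix a smooth $\varphi\ge0$ supported in $[-1,1]$, with $\varphi(0)>0$ and $|\varphi'|\le\frac12$. The functions $F_\pm\doteq Q\pm\varphi(|w|^2)$ are regular, since $|\nabla F_\pm(w)|\ge|w|$ and $F_\pm(0)\ne0$.

As a function of $(|y|^2,|z|^2)$, $F_+$ has partial derivatives in $[\frac12,\frac32]$ and $[-\frac32,-\frac12]$ respectively. The implicit function theorem in these two variables gives
$$F_+=L\cdot(1-|\zeta|^2),\qquad \zeta\doteq z/\varrho(y),\tag{14}$$
in which $L$ and $\varrho$ are smooth and bounded below by positive constants, their derivatives are bounded on bounded sets, and $\varrho(y)\ge|y|$.

**Lemma A.2.** *Given a bounded set $\Omega\subset\mathscr H^2$ and $\ell\in\mathbb R$, some $F_+$-move maps $\Omega$ into $\{|\zeta-e|<\frac14\}$ and increases $\langle y,e\rangle$ by exactly $\ell$ on $\Omega$.*

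*Proof.* Write $y=\sigma e+\iota\alpha$, where $\iota$ is a linear isometry of $\mathscr H$ onto $e^\perp$, and use the coordinates $(\sigma,\alpha,\zeta)$. Take $R\ge1$ with $|\alpha|,|\zeta|\le R$ on $\Omega$.

The field $Y(\zeta)\doteq(1+|\zeta|^2)e-2\langle\zeta,e\rangle\zeta$ restricts to $\dot r=1-r^2$ on the line $\zeta=re$. So its flow carries the segment $[0,2R]e$ into $\{|\zeta-e|<\frac18\}$ at some time $t_1$. By Gronwall's inequality, there is $\eta\in(0,1)$ such that the closed $2\eta$-neighbourhood of the segment is carried into $\{|\zeta-e|<\frac14\}$, along uniformly bounded orbits. Apply the following flows in turn.

1. The field $(\ell,\log(\eta/R)\,\alpha,0)$, for unit time. Afterwards $|\alpha|\le\eta$.

2. The field $(0,\zeta,0)$, for unit time. Afterwards $|\alpha-\zeta|\le\eta$ and $|\alpha|\le2R$.

3. The field $\big(0,0,\beta(\alpha)[\langle K_s,\zeta\rangle\partial_sK_s-\langle\partial_sK_s,\zeta\rangle K_s]\big)$, for $0\le s\le1$. Here $K_s=K_s(\alpha)$, and the smooth radial function $\beta$ vanishes near $0$ and equals $1$ for $|\alpha|\ge\eta$. For fixed $\alpha$, this flow acts on $\zeta$ by a linear isometry. If $|\alpha|\ge\eta$, that isometry takes $\alpha$ to $|\alpha|e$. If $|\alpha|<\eta$, then $|\zeta|<2\eta$. In both cases $\zeta$ ends within $2\eta$ of $[0,2R]e$.

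4. The field $(0,0,Y(\zeta))$, for time $t_1$.

The first three fields preserve $|\zeta|$. The derivative of $1-|\zeta|^2$ along the fourth is $-2\langle\zeta,e\rangle(1-|\zeta|^2)$. The orbits issuing from $\Omega$ stay in a bounded set, outside which the fields may be cut off. By (14), the cut-off fields generate $F_+$-moves, and their composition is as required. ∎

**Lemma A.3.** *$F_+\sim F_-$.*

*Proof.* The function $h\doteq F_--F_+$ is supported in the closed unit ball. Since $F_-(y,z)=-F_+(z,y)$, Lemma A.2 applies to $F_-$ with $y$ and $z$ exchanged. With $\ell=5$, it gives an $F_-$-move that takes the unit ball into a set on which $|z|\ge4$ and $\langle y,e\rangle\ge\frac34\varrho(z)\ge3$. By (13),
$$F_+=F_--h\ \sim\ F_--T_1h=F_++h+g,\qquad g\doteq-T_1h.$$
Write this homotopy as $F_++p_s$, with $p_0=0$ and $p_1=h+g$.

Next apply Lemma A.2 to $F_+$, with $\ell=0$ and with $\Omega$ containing the supports of $h$, $g$ and all $p_s$. Replace these functions by their images under the associated operator. Then:

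- $F_-\sim F_++h$, and $F_++p_s$ is a regular homotopy from $F_+$ to $F_++h+g$;
- all supports lie in a bounded subset of $\{|\zeta-e|\le\frac14\}$;
- $\langle y,e\rangle\le1$ on the support of $h$, and $\langle y,e\rangle\ge3$ on the support of $g$.

In particular, $F_++g$ is regular, as it agrees near each point with $F_+$ or with $F_++h+g$.

For a function $f$, put $f^t(y,z)\doteq f(y,R_{-t}z)$. This operation fixes $F_+$ and preserves the bounds defining regularity. If two superscripts differ by a nonzero integer, the corresponding copies of $h,g,p_s$ have supports at distance at least $\sqrt2-\frac12$ in the coordinate $\zeta$. Copies of $h$ and of $g$ are separated in $\langle y,e\rangle$ for all superscripts.

The terms of each sum below therefore have uniformly separated supports in one ball. Near any point at most one term is nonzero, so smoothness and (12) pass to the sums. Hence
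$$F_++h\ \sim\ F_++\sum_{j\ge0}h^j+\sum_{j\ge1}g^j\ \sim\ F_++\sum_{j\ge1}h^j+\sum_{j\ge1}g^j\ \sim\ F_+,$$
by way of the respective homotopies
$$F_++h+\sum_{j\ge1}p_s^j,\qquad F_++\sum_{j\ge0}h^{j+s}+\sum_{j\ge1}g^j,\qquad F_++\sum_{j\ge1}p_{1-s}^j.$$
Together with $F_-\sim F_++h$, this proves the lemma. ∎

*Proof of Lemma 4.3.* The segments from $Q-1$ to $F_-$ and from $F_+$ to $Q+1$ satisfy (12), for the same reason as $F_\pm$. Combined with Lemma A.3, they give a family $F_s=Q+h_s$ satisfying (12), in which $h\in C_b^\infty$, $h_0=-1$, $h_1=1$, and $\nabla h_s(w)=0$ for $|w|\ge R$, for some $R\ge1$.

Given $\varepsilon>0$, choose a smooth $s:[1,\infty)\to[0,1]$ that is $0$ near $1$, is $1$ for large $t$, and satisfies $|t\,s'(t)|\le\varepsilon$. Choose a smooth $j:(-\infty,1]\to\mathbb R$ with $j'<0$, with $j(t)=t^2$ for $t\le-1$, and with $j(t)=-t^2$ near $1$. Define the smooth function
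$$f(t,w)\doteq\begin{cases}Q(w)+j(t),&t\le1,\\ t^2F_{s(t)}(w/t),&t\ge1.\end{cases}$$
For $t\le1$, $|\partial_tf|$ is bounded away from zero. For $t\ge1$ and $\hat w\doteq w/t$,
$$\nabla_wf=t\,\nabla F_s(\hat w),\qquad \partial_tf+\langle\hat w,\nabla_wf\rangle=t\,\big(2F_s(\hat w)+O(\varepsilon)\big).$$
If $|\hat w|\ge R$, then $|\nabla_wf|\ge2R$. Otherwise,
$$|F_s(\hat w)|+|\nabla F_s(\hat w)|\le(R+2)\,|\nabla f|+O(\varepsilon).$$
By (12), $\inf|\nabla f|>0$ for small $\varepsilon$.

The difference $f_0\doteq f-t^2-Q$ vanishes for $t$ outside a compact interval. It lies in $C_b^\infty$, because $\nabla h_s$ has bounded support. Multiply it by a cutoff $\beta(w/\rho)$ of bounded support, where $\beta=1$ on the unit ball. The product $f_1$ has bounded support, and $|\nabla f_1|\le C$ independently of $\rho\ge1$.

The gradient of $t^2+Q+f_1$ equals $\nabla f$ for $|w|<\rho$, and has norm at least $2\rho-C$ elsewhere. It is therefore bounded away from zero for large $\rho$. Identify $\mathbb R\oplus\mathscr H$ with $\mathscr H$, and take $w_+\doteq(t,y)$, $w_-\doteq z$ and $\phi\doteq f_1/2$. ∎

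### B Proof of Lemma 4.4

By (4), $\int_0^\tau|q-1|\,ds\le4\pi$. Differentiating $|\xi|^2+|\dot\xi|^2$ shows that the evolution operators of the homogeneous equation, and their inverses, have norm at most $e^{2\pi}$.

Let $h$ be the scalar homogeneous solution with $h(0)=0$ and $\dot h(0)=1$. Write $h=r\sin\vartheta$ and $\dot h=r\cos\vartheta$. Then $r\ge e^{-2\pi}$ and
$$\dot\vartheta=\cos^2\vartheta+q\sin^2\vartheta,\qquad\vartheta(0)=0.$$
If $q$ is a constant $\omega^2$ in the permitted range, then (4) gives $\omega\ge\frac13$ and $|\omega\tau-k\pi|\le\pi/2-d/6$. In that case $\vartheta(\tau)=k\pi+\arctan(\omega^{-1}\tan\omega\tau)$. For general $q$, comparison with the two extreme constants gives
$$|\vartheta(\tau)-k\pi|\le\arctan\big(3\cot(d/6)\big),$$
so that $|\dot h(\tau)|\ge d/C$. Variation of constants yields
$$|\dot\xi(\tau)-\dot h(\tau)\,\dot\xi(0)|\le C\big(|\xi(0)|+\|f\|_{L^1}\big).$$
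This gives the asserted bound for $|\dot\xi(0)|$. Since $d\le2\pi$, the bound on the evolution operators then gives it for $\|\xi\|_\infty$. ∎
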